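# Deciding the Regularity of C-Deterministic Context-free Grammars

Claude

*Autonomous unpublished manuscript*

This paper asks whether one can tell, from a context-deterministic (c-deterministic) grammar in the sense of Shirakawa and Yokomori, that its language is regular. We show that this is decidable, although such grammars may be ambiguous and their languages need not be deterministic. If a c-deterministic grammar of size $n$ and thickness $\tau$ generates a regular language, then that language has a nondeterministic finite automaton of size exponential, and a deterministic one of size doubly exponential, in a polynomial of $n$ and $\tau$. Both bounds are optimal up to the polynomial. It also follows that the conjunction "$G$ is c-deterministic and $L(G)$ is regular" is decidable for context-free grammars $G$, while each of the two properties alone is undecidable.

## 1. Introduction

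A grammar obtained by inference need not be the simplest kind of description of its language. It may be full of nested recursion even when a finite automaton would do. For arbitrary context-free grammars this cannot be detected: regularity is undecidable (Ref. 2)), and no recursive function of the grammar size bounds the size of the automaton (Ref. 8)).

The classical positive results concern deterministic machines. In Ref. 12), Stearns proved that regularity is decidable for deterministic pushdown automata, and Valiant lowered the bound on the finite automaton to a double exponential (Ref. 13)). The corresponding problem for deterministic multitape automata is treated in Ref. 3), 4). Among grammars defined by a condition on contexts, Kanazawa and Kappé decided equivalence and congruence for congruential grammars, by a reduction to deterministic pushdown automata (Ref. 7)).

In Ref. 11), Shirakawa and Yokomori introduced *c-deterministic* grammars in order to carry Angluin's learning result (Ref. 1)) beyond the regular languages. In this paper, we ask whether one can tell when such a grammar really goes beyond them, and how much it can save when it does not. We know of no earlier treatment of these questions. The results above do not answer them, since a c-deterministic grammar comes with no deterministic machine. We prove that regularity is nevertheless decidable, with a bound of the same doubly exponential form as Valiant's. Our bound depends on the size of the grammar and on its thickness, the largest length of a shortest string of a nonterminal.

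The idea is that, when the language is regular, every recursion $A\Rightarrow^* xAz$ acts as a *symmetry* of the automaton for $L(A)$. These symmetries form a finite group, and a parser can replace its stack by group elements. The main task is to bound the order of the group in terms of the grammar.

For example, the grammar

$$S\to aSa\mid \#\mid \#E\mid E\#,\qquad E\to a^p\mid a^pE$$

is c-deterministic and generates $\{a^i\#a^j\mid i\equiv j \pmod p\}$. The rule $S\to aSa$ rotates the automaton by one step, and the group is cyclic of order $p$. If the rules involving $E$ are deleted, the same recursion yields a non-regular language. Thus the recursive rules alone do not reveal the group. We shall bound it by making the grammar parse long products of the strings that these rules produce.

Section 2 gives notation and two lemmas on finite groups. Section 3 constructs the groups. In Section 4.1 we bound their order, and in Section 4.2 we give the decision algorithm. Section 5 relates the result to other classes and proves the lower bounds.

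## 2. Preliminaries

### 2.1 Definitions and Notation

The empty string is $\lambda$. A string $w$ has the *positions* $0,\dots,|w|$, which lie between its letters and at its ends. As in Ref. 11), derivatives are considered modulo $\lambda$. We therefore define

$$x\backslash K/z=\{w\in\Sigma^+\mid xwz\in K\},$$

and omit $x$ or $z$ when it is empty. Note that $x'\backslash(x\backslash K/z)/z'=xx'\backslash K/z'z$.

A grammar $G=(N,\Sigma,P,S)$ is always context-free, with no $\lambda$-rules, unit rules or useless nonterminals. For a string $\alpha$ of symbols, $L(\alpha)$ is the set of terminal strings derivable from it. The *size* of $G$ is $n=\sum_{A\to\alpha\in P}(1+|\alpha|)$. Its *thickness* (Ref. 14)) is $\tau=\max_{A\in N}\min\{|w|\mid w\in L(A)\}$, and $\tau\le 2^n$. We write *poly* for any quantity bounded by a fixed polynomial in $n$ and $\tau$. All such polynomials can be read off from the proofs.

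An occurrence of a nonterminal $B$ in the righthand side of a rule for $A$ is an *edge* from $A$ to $B$. A path of edges from $A$ to $B$ determines a derivation $A\Rightarrow^*\alpha B\gamma$. We call $\alpha$ and $\gamma$ its *left* and *right sides*, and any $(x,z)\in L(\alpha)\times L(\gamma)$ a *context* of the path. A *component* is a class of mutually reachable nonterminals.

NFA, DFA and CNF stand for nondeterministic finite automaton, deterministic finite automaton and Chomsky normal form. The following is an instance of the standard triple construction of Ref. 2).

**Proposition 1** *Let $\xi\mapsto\bar\xi$ be a nonerasing morphism from $X^*$ to $\Sigma^*$, let $s,t\in\Sigma^*$ and $B\in N$. Then $\{\xi\in X^+\mid s\bar\xi t\in L(B)\}$, if nonempty, has a CNF grammar whose number of nonterminals is polynomial in $n+|st|+\sum_{a\in X}|\bar a|$.* □

### 2.2 Two Lemmas on Finite Groups

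Let the letters of a nonempty alphabet $X$ act as permutations on a finite set $O$. Reading a string from a point $o\in O$ assigns a point to each position. For a fixed integer $k\ge1$, we say that the string *escapes $T$ from $o$* if the points at some $k$ consecutive positions all lie outside $T$. Every extension of an escaping string also escapes.

**Lemma 2** *Suppose that the action is transitive, $T\subseteq O$ and $|O|>k|T|$. Then from every point, some string of length less than $k(|T|+1)$ escapes $T$.*

*Proof.* Fix $a\in X$. Each of the permutations $a^0,\dots,a^{k-1}$ sends exactly $|T|$ points into $T$. Hence $a^{k-1}$ escapes from some point, and this point is reachable from every other. A shortest escaping string visits no point of $T$ twice. Fewer than $k$ points outside $T$ immediately precede each such visit, and the string ends with exactly $k$ points outside $T$. □

The next proof uses the triangulation idea of Muller and Schupp (Ref. 9)). Sénizergues obtained related bounds for the finite subgroups of a context-free group (Ref. 10)). We need a singly exponential bound, for subgroups that need not be normal.

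**Lemma 3** *Let $\varphi$ be a morphism from $X^*$ onto a finite group $H$, and let $V$ be a subgroup with $c$ conjugates. Suppose that $\{\xi\in X^+\mid\varphi(\xi)\in V\}$ has a CNF grammar with $\mu$ nonterminals. Then $V$ contains a normal subgroup of $H$ of index $(c2^\mu)^{O(c)}$.*

*Proof.* Consider the directed graph on the $d$ cosets $Vg$, with an edge labeled $a$ from $Vg$ to $Vg\varphi(a)$. Put $o=V$. The grammar generates the labels of the nonempty closed walks at $o$.

The stabilizers of the vertices divide them into $c$ *classes* of size $d/c$. If $p,p'$ are in one class, then $pg\mapsto p'g$ is an automorphism of the labeled graph. From any vertex, any class can be reached in fewer than $c$ steps.

Fix a shortest string $w_B$ for each nonterminal $B$, so that $|w_B|\le2^\mu$. Suppose that, in a derivation tree of a closed walk, the leaf string of a node $B$ leads from $p$ to $p'$. Replacing that string by $w_B$ gives another closed walk. Since letters act as permutations,

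$$p'=pw_B. \tag{1}$$

*Step 1: every edge lies on a closed walk of length at most $r=c+\mu c2^\mu$.* After an automorphism, the edge is the last one of a walk $\xi$ from $o$ with $|\xi|\le c$. Take a shortest closed walk with prefix $\xi$. In a derivation tree for it, follow the path from the root to the last letter of $\xi$. No two nodes on this path have the same label and the same left end, since cutting out the part between them would preserve the prefix $\xi$. So there are at most $\mu c$ nonterminal nodes on the path. By minimality, each subtree to its right has at most $2^\mu$ leaves.

*Step 2: any two vertices are joined by a nonempty walk of length at most $15r^2$.* Let $\delta$ be the undirected distance, and let $f$ be a vertex farthest from $o$. Suppose there is an undirected geodesic $[p,p']$ of length $2R>0$. After an automorphism, its midpoint $f'$ satisfies $\delta(f,f')\le c$.

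Complete it to a triangle with geodesics $[o,p]$ and $[p',o]$. By Step 1, each side can be replaced by a directed walk that stays within distance $r$ of it. In a derivation tree for the resulting closed walk, take the lowest nonterminal node covering the whole second walk. Its ends lie on the first and third walks. The border between its children lies on the second walk; for a terminal rule, use its left end instead. By (1), some vertex $v$ of $[p,p']$ is within distance $2r+2^\mu\le3r$ of both other sides.

By symmetry, assume that $v$ lies between $p$ and $f'$. Then

$$\delta(o,f)\ge\delta(o,p')\ge\delta(o,v)+\delta(v,f')+R-6r\ge\delta(o,f)-c+R-6r.$$

Thus $R\le7r$, and the undirected diameter is at most $14r+1$. Another use of Step 1 proves the claim.

*Step 3: $d\le5\mu c(15r^2)^2$.* Choose vertices $p_1,\dots,p_4$ independently and uniformly, and put $p_0=p_5=o$. For $0\le i\le4$, choose uniformly and independently a shortest nonempty walk $\omega_i$ from $p_i$ to $p_{i+1}$.

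In a derivation tree for $\omega_0\cdots\omega_4$, take a lowest node whose first and last letters lie in walks $\omega_i,\omega_j$ with $j-i\ge2$. Since it has two children, $j-i\le3$. This leaves five pairs $(i,j)$.

For each such pair, $\omega_i$ and $\omega_j$ are independent, and one of them is among $\omega_1,\omega_2,\omega_3$. The distribution of that walk is invariant under automorphisms. Hence it has a given vertex at a given position with probability at most $c/d$. So, for a fixed pair, a fixed $B$ and fixed positions in the two walks, (1) holds with probability at most $c/d$. Since some such event always occurs, the claim follows by the union bound.

Finally, the action of an element of $H$ commutes with the automorphisms. It is therefore determined by the images of one vertex from each class. The kernel of the action lies in $V$ and has index at most $d^c$. □

## 3. c-Deterministic Grammars for Regular Languages

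A grammar is *c-deterministic* iff $L(A)=x\backslash L(G)/z$ whenever $S\Rightarrow^*xAz$ with $x,z\in\Sigma^*$. As in the learning algorithm of Ref. 11), the condition applies to every node of every derivation tree. Since derivatives compose, it is equivalent to:

(D) *If $(x,z)$ is a context of a path from $A$ to $B$, then $L(B)=x\backslash L(A)/z$.*

For the same reason, it suffices to verify (D) for single edges.

In this section and in Section 4.1, *$G$ is c-deterministic and $L(G)$ is regular*. Then every $L(A)$ is regular, and so

$$Q_A=\{u\backslash L(A)\mid u\in\Sigma^*\}$$

is finite.

**Lemma 4** *Let $\pi$ be a path from $A$ to $B$ within a component, with context $(x,z)$. Then*

$$\theta(\pi):\ u\backslash L(B)\mapsto xu\backslash L(A)$$

*is a well-defined bijection from $Q_B$ to $Q_A$, with inverse $Y\mapsto Y/z$. It does not depend on the choice of context, and $\theta(\pi\pi')=\theta(\pi)\circ\theta(\pi')$.*

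*Proof.* By (D), $(xu\backslash L(A))/z=u\backslash L(B)$. Thus $Y\mapsto Y/z$ maps a subset of $Q_A$ onto $Q_B$, and $|Q_B|\le|Q_A|$. A path back to $A$ gives the opposite inequality. Hence the subset is all of $Q_A$, and the map is a bijection with the stated inverse.

The bijection is determined by $x$ alone, and also by $z$ alone. Since $x$ and $z$ can be varied independently, it depends only on $\pi$. The last assertion is immediate from the formula. □

The permutations $\theta(\pi)$ of the closed paths at $A$ form a finite group $H_A$, which we call the *loop group* of $A$. Each $h\in H_A$ satisfies $h(u\backslash L(A))=u\backslash h(L(A))$. In particular,

$$h(L(A))=L(A)\quad\text{implies}\quad h=1. \tag{2}$$

**Lemma 5** *$H_A$ is generated by the permutations of at most $n$ closed paths, each having a context $(x,z)$ with $|x|\le3n\tau$.*

*Proof.* For each $B$ in the component of $A$, fix simple paths $\pi_B$ from $A$ to $B$ and $\rho_B$ from $B$ to $A$, both empty if $B=A$. For a closed path $e_1\cdots e_j$ through $A=B_0,\dots,B_j=A$, the product

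$$\prod_{i=1}^{j}\theta(\pi_{B_{i-1}}e_i\rho_{B_i})\,\theta(\pi_{B_i}\rho_{B_i})^{-1}$$

telescopes to $\theta(e_1\cdots e_j)$. So one generator per edge and one per nonterminal suffice. A simple path uses no rule twice, and hence its left side derives a string of length at most $n\tau$. □

The next lemma replaces the stack by group elements. Its states are defined by inclusions, as in Conway's factor construction (Ref. 5)).

**Lemma 6** *If every loop group has order at most $q$, then every $L(A)$ is accepted by an NFA with $(nq)^{O(n)}$ states.*

*Proof.* Fix $A$. Let $\Delta$ consist of the symbols that occur in the rules of its component but do not belong to that component. We first build an automaton over $\Delta$. Put

$$U(\gamma)=\{u\in\Sigma^*\mid uL(\gamma)\subseteq L(A)\}.$$

The states are $U(A)$ and all sets $U(\alpha\gamma)$, where $\gamma$ is the right side of a path $\pi$ from $A$ to some $B$ in the component, and $\alpha$ is a suffix of a righthand side for $B$. The initial state is $U(A)$, and the final state is $U(\lambda)=L(A)$. There is a transition from $U$ to $U'$ on $D\in\Delta$ iff $UL(D)\subseteq U'$.

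Since $\lambda\in U(A)$, every accepted string $D_1\cdots D_j$ satisfies $L(D_1\cdots D_j)\subseteq L(A)$. Conversely, let $D_1\cdots D_j\in\Delta^+$ be derived from $A$ by rules of the component. Let $\gamma_i$ list the right siblings met on the way from the leaf $D_i$ to the root, and put $\gamma_0=A$. Then $\gamma_{i-1}\Rightarrow^*D_i\gamma_i$, so $U(\gamma_0),\dots,U(\gamma_j)$ is an accepting run. Substituting $L(D)$ for each $D$ therefore gives exactly $L(A)$.

By Lemma 4, a nonempty $u$ lies in $U(\alpha\gamma)$ iff $uL(\alpha)\subseteq\theta(\pi)^{-1}(L(A))$. For a given $B$ there are at most $q$ maps $\theta(\pi)$, as composition with a fixed return path shows. Allowing for the presence or absence of $\lambda$, there are at most $2nq+1$ states.

Now replace each transition on a nonterminal by an NFA for its language, working upward through the components. Each of the at most $n$ levels multiplies the number of states by $(nq)^{O(1)}$. □

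## 4. Main Results

### 4.1 The Order of a Loop Group

Fix $A$ with $H=H_A$ nontrivial, and put $K=L(A)$. Introduce a letter $a$ for each nonidentity generator in Lemma 5, and let $\bar a\in\Sigma^+$ be its string $x$. This gives an alphabet $X$, a morphism $\xi\mapsto\bar\xi$ into $\Sigma^*$, and a morphism $\varphi:X^*\to H$ with

$$\bar\xi\backslash K=\varphi(\xi)(K).$$

Since $H$ is finite, $\varphi(X^+)=H$. The factors $\bar a$ that make up $\bar\xi$ are called its *blocks*. Put

$$\ell=\sum_{a\in X}|\bar a|\le3n^2\tau,\qquad m=n\ell^2,\qquad k=2n.$$

Escaping will always refer to this $k$.

For $\beta\in\Sigma^+$, define $W_\beta=\{h\in H\mid\beta\in h(K)\}$. Then

$$\bar\xi\beta\in K\iff\varphi(\xi)\in W_\beta. \tag{3}$$

We seek a normal subgroup of small index that fixes all these sets.

A *translate* of $W\subseteq H$ is a set $gWg'$ with $g,g'\in H$. A nonempty set $W\subseteq H$ is *visible* if there are a nonterminal $B$, a proper suffix $s$ of a block and a proper prefix $t$ of a block, both possibly empty, such that

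$$s\bar\xi t\in L(B)\iff\varphi(\xi)\in W\qquad(\xi\in X^+). \tag{4}$$

The triple $(B,s,t)$ determines $W$. Hence there are at most $m$ visible sets.

**(1) Segments**

Let $W$ satisfy (4), let $\xi\in X^+$ with $\varphi(\xi)\in W$, and fix a derivation tree of $s\bar\xi t$ from $B$. If a nonterminal node covers at least one whole block of $\bar\xi$, the blocks that it covers form an interval of $\xi$. We call this interval a *segment*. The whole of $\xi$ is a segment, and two segments are nested or disjoint. For a segment $\xi_2$ of $\xi=\xi_1\xi_2\xi_3$, its *type* is

$$\varphi(\xi_1)^{-1}\,W\,\varphi(\xi_3)^{-1}.$$

**Lemma 7** *(a) The type of every segment is visible. (b) Every segment is a concatenation of fewer than $k$ pieces, each a letter or a smaller segment. (c) If two segments are disjoint, then $W$ is a coset of a subgroup.*

*Proof.* (a) Let the node have label $B'$ and leaf string $s'\bar\xi_2t'$. By (D), for $\eta\in X^+$ we have $s'\bar\eta t'\in L(B')$ iff $s\,\overline{\xi_1\eta\xi_3}\,t\in L(B)$. The latter holds iff $\varphi(\eta)$ belongs to the type.

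(b) Take the lowest node giving the segment. A block that it covers, but that none of its nonterminal children covers, either is a terminal child or straddles a border between two children. There are fewer than $n$ children and fewer than $n$ borders.

(c) Let $\xi=\xi_1\cdots\xi_5$ with segments $\xi_2,\xi_4$, of types $Y_2,Y_4$, and put $g_i=\varphi(\xi_i)$. The two nodes are incomparable, so their subtrees can be replaced independently. By the proof of (a), $g_1Y_2g_3Y_4g_5\subseteq W$. Substituting the types gives $Ww^{-1}W\subseteq W$, where $w=\varphi(\xi)$. Thus $Ww^{-1}$ is closed under multiplication, and so is a subgroup. □

**(2) Visible cosets**

**Lemma 8** *If $W$ is visible and is a coset, then $WJ=W$ for some normal subgroup $J$ of index $2^{poly}$.*

*Proof.* For normal $J$, the equation $WJ=W$ is unaffected by translating $W$. We may therefore replace $W$ by the type of a minimal segment $\xi_0$. Then $\varphi(\xi_0)\in W$ and $|\xi_0|<k$.

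Let $(B,s,t)$ satisfy (4) for this $W$, and let $V$ be the subgroup $W\varphi(\xi_0)^{-1}$. A nonempty $\xi$ maps into $V$ iff $s\bar\xi\bar\xi_0t\in L(B)$. By Proposition 1, these strings have a CNF grammar with *poly* nonterminals. In view of Lemma 3, it suffices to show that $V$ has at most $2km$ conjugates.

Let $X$ act on the conjugates by conjugation. Let $T$ consist of those of the form $YY^{-1}$ or $Y^{-1}Y$ with $Y$ visible, so that $|T|\le2m$. Suppose $\xi=\xi_1\xi_2\xi_3$ maps into $W$ and $\xi_2$ is a segment. With $g_i=\varphi(\xi_i)$, its type is $Y=g_1^{-1}Vg_1g_2$. Hence

$$YY^{-1}=g_1^{-1}Vg_1,\qquad Y^{-1}Y=(g_1g_2)^{-1}Vg_1g_2.$$

So, when $\xi$ is read from $V$, both ends of each segment are assigned members of $T$. By Lemma 7(b), any $k$ consecutive positions include such an end. Thus $\xi$ does not escape $T$. Every string extends to one that maps into $W$, so no string escapes $T$ from $V$. Lemma 2 gives the bound. □

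**(3) Other visible sets**

Here the derivation can only consume $\xi$ from its two ends. We shall supply the right end with a periodic string that it cannot consume on its own. This forces the left end to read whatever we choose.

**Lemma 9** *If $W$ is visible and is not a coset, then $WJ=W$ for some normal subgroup $J$ of index $2^{poly}$.*

*Proof.* If there are at most $km$ sets $Wg$, take for $J$ the kernel of the action of $H$ on them. So assume that there are more. Then every translate $Y$ of $W$ also has more than $km$ sets $Yg$.

*Step 1: choosing the period.* Let each letter $a$ act on the translates by $Y\mapsto Y\varphi(a)^{-1}$, and read strings from right to left. Fix one letter $a$. Let $\mathcal Y$ consist of the sets $Y\varphi(a)^{-i}$, where $Y$ is a visible translate of $W$ and $0\le i<k$.

Apply Lemma 2 for each member of $\mathcal Y$ in turn, each time extending the string built so far. We obtain a string $y_0$ of length at most $k^2m(m+1)$ that escapes the family of visible sets from every member of $\mathcal Y$. Put $y=a^ky_0$ and $b=km|y|$. Note that $b$ is *poly*.

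*Step 2: the left end must advance.* Let $\varphi(\eta)\in W$, and put $\xi=\eta y^M$, where $M$ is a large multiple of $|H|$. By Lemma 7, the segments of $\xi$ form a descending chain. Each step deletes fewer than $k$ letters, and the last segment has fewer than $k$ letters.

Consider consecutive segments with a common left end and with right ends in $y^M$. We claim that these right ends differ by less than $2|y|$. Otherwise, the stretch between them contains a factor $y_0a^k$. Let $g$ be the image of the prefix before the common left end, and assign to each position $j$ of the stretch the set

$$Y_j=g^{-1}W\varphi(\xi_{>j})^{-1},$$

where $\xi_{>j}$ is the suffix after $j$. Any $k$ consecutive positions include a right end, at which $Y_j$ is visible. Hence the set at the position between $y_0$ and $a^k$ belongs to $\mathcal Y$. Reading $y_0$ from there produces $k$ consecutive sets that are not visible, a contradiction.

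It follows that the left end passes through all of $\eta$ while the right end retreats by at most $|\eta|(2|y|+k)$ letters. For large $M$, the chain then continues inside $y^M$ for as many steps as we wish.

*Step 3: $W\varphi(y)^{b!}=W$.* Among $m|y|^2+1$ consecutive segments inside $y^M$, two have the same type $Y$, with left ends congruent modulo $|y|$ and right ends congruent modulo $|y|$. Write them as $\eta_1\sigma\eta_2$ and $\sigma$. Then $|\eta_1\eta_2|=p|y|$ with $1\le p\le b$, and

$$\varphi(\eta_1)\,Y\,\varphi(\eta_2)=Y.$$

Hence $\eta_1^{j+1}\sigma\eta_2^{j+1}$ maps into $Y$ for every $j\ge0$. Substituting it for the larger segment shows that $\eta y^{M+jp}$ maps into $W$. Thus $\varphi(\eta)\varphi(y)^{b!}\in W$, and $\varphi(\eta)$ was an arbitrary element of $W$.

*Step 4: counting.* For a translate $Y$, put $[Y]=\{Y\varphi(y)^j\mid j\ge0\}$. Let $O=\{[gW]\mid g\in H\}$. By Step 3, each member of $O$ consists of at most $b!$ sets. Let the letters act on $O$ by $[Y]\mapsto[\varphi(a)^{-1}Y]$, now reading from left to right. This action is transitive.

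Let $T$ consist of the members of $O$ of the form $[Y\varphi(y')]$, with $Y$ visible and $y'$ a proper suffix of $y$. Then $|T|\le m|y|$. A segment preceded by $\xi_1$ and followed by $y'y^j$ has the visible type

$$\varphi(\xi_1)^{-1}W\varphi(y)^{-j}\varphi(y')^{-1},$$

so $[\varphi(\xi_1)^{-1}W]\in T$. By Step 2, any $k$ consecutive positions of $\eta$ include the left end of such a segment. Hence $\eta$ does not escape $T$ from $[W]$. As every string extends to an admissible $\eta$, Lemma 2 gives $|O|\le b$.

Finally, $H$ acts by left multiplication on the union of the members of $O$. This action commutes with right multiplication by $\varphi(y)$. So the action of an element is determined by the image of one set from each member of $O$. The kernel $J$ has index at most $(b\cdot b!)^b$, and $WJ=JW=W$. □

**(4) Sets with no visible translate**

For $z\in\Sigma^*$, consider the set of languages $O_z=\{h(K)/z\mid h\in H\}$. Since

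$$\bar\xi\backslash(h(K)/z)=(h\varphi(\xi))(K)/z,$$

left derivatives define a transitive right action of $H$ on $O_z$. In particular, any one member determines $O_z$, so two such orbits are equal or disjoint.

Let $\mathcal D$ be the family of languages $s\backslash L(B)$, with $B\in N$ and $s$ a proper suffix of a block. Then $|\mathcal D|\le m$. Call $O_z$ *small* if $|O_z|\le k|O_z\cap\mathcal D|$. There are at most $m$ small orbits, each with at most $km$ members.

**Lemma 10** *If $W_\beta$ is nonempty and has no visible translate, then $\beta=tz$ with $t\ne\lambda$ and $O_z$ small.*

*Proof.* Suppose not. By Lemma 2, for each proper suffix $z$ of $\beta$ there is a string $\eta_z$ that escapes $\mathcal D$ from $K/z$. Extend it so that $\varphi(\eta_z)=1$, and let $\eta$ be the concatenation of all the $\eta_z$. Put $\xi=\eta^M\xi_0$, where $\varphi(\xi_0)\in W_\beta$ and $M$ is large. By (3), $\bar\xi\beta$ has a derivation tree from $A$.

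No nonterminal node lying within $\bar\xi$ covers a whole block. Otherwise the argument of Lemma 7(a) would give a visible translate of $W_\beta$.

Consider the nonterminal nodes on the path to the first letter of $\beta$. Each has a leaf string $s\bar\xi_2t$, where $\xi=\xi_1\xi_2$, $\beta=tz$, $t\ne\lambda$, and $s$ is a proper suffix of a block. If its label is $B$, then (D) gives

$$\bar\xi_1\backslash K/z=s\backslash L(B)\in\mathcal D.$$

Left siblings cover no whole block. So, by the count in Lemma 7(b), $|\xi_1|$ grows along the path from $0$ to more than $|\xi|-k$, in steps smaller than $k$. Meanwhile $z$ changes fewer than $|\beta|$ times. For large $M$, an entire copy of $\eta$ is therefore traversed with one value of $z$. Within that copy, $\eta_z$ is read from $K/z$ and does not escape $\mathcal D$, a contradiction. □

**Lemma 11** *$|H|\le2^{poly}$.*

*Proof.* Let $J$ be the intersection of the subgroups given by Lemmas 8 and 9, one for each visible set, and of the kernels of the actions on the small orbits. These are at most $2m$ normal subgroups, each of index $2^{poly}$. So $J$ has index $2^{poly}$.

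We have $W_\beta J=W_\beta$ for every $\beta\in\Sigma^+$. This is clear if $W_\beta$ is empty or has a visible translate. Otherwise, Lemma 10 gives $W_\beta=\{h\mid t\in h(K)/z\}$ with $O_z$ small, and $J$ acts trivially on $O_z$.

Thus, for $g\in J$ and every $\beta$, we have $g\in W_\beta$ iff $1\in W_\beta$. This says that $g(K)=K$. By (2), $J$ is trivial. □

### 4.2 The Regularity Test and Its Analysis

Lemmas 6 and 11, together with the subset construction, give the main theorem.

**Theorem 12** *Let $G$ be a c-deterministic grammar of size $n$ and thickness $\tau$. If $L(G)$ is regular, then $L(G)$ and every $L(A)$ are accepted by NFAs with $2^{(n\tau)^{O(1)}}$ states, and hence by DFAs with $2^{2^{(n\tau)^{O(1)}}}$ states.* □

The following algorithm RT does not assume that its input is c-deterministic. Given languages $R_A$ for the nonterminals, put $R_a=\{a\}$ for terminals, and define $R_\alpha$ by concatenation.

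**Input:** a grammar $G=(N,\Sigma,P,S)$.
**Output:** an NFA for $L(G)$, or *no*.
**Procedure:**

- compute $\tau$ and the bound $f$ of Theorem 12 for NFAs;
- **for** each family $(M_A)_{A\in N}$ of NFAs with at most $f$ states, accepting languages $R_A\subseteq\Sigma^+$, **do**
  - test (i): $R_A=\bigcup_{A\to\alpha\in P}R_\alpha$ for every $A\in N$;
  - test (ii): $\{w\in\Sigma^+\mid R_\alpha wR_\gamma\cap R_A\ne\emptyset\}\subseteq R_B$ for every edge $A\to\alpha B\gamma$;
  - **if** both tests succeed **then** output $M_S$ and halt;
- output *no*.

**Theorem 13** *RT outputs an NFA iff $G$ is c-deterministic and $L(G)$ is regular, and this NFA accepts $L(G)$. It uses space $2^{(n\tau)^{O(1)}}$. In particular, regularity is decidable for c-deterministic grammars.*

*Proof.* There are no $\lambda$-rules or unit rules. By induction on the length of strings, $R_A=L(A)$ is therefore the only solution of (i) in subsets of $\Sigma^+$. For this solution, (ii) is condition (D) for single edges, since the opposite inclusions hold in every grammar. Hence any NFA that is output is correct, and $G$ has both properties. Conversely, if $G$ has both properties, Theorem 12 ensures that a successful family is tried.

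Apart from $\lambda$, the left side of (ii) is accepted by $M_A$ with new initial and final states, which are found by reachability. Thus all tests are inclusions between NFAs of size polynomial in $f$ and $n$, and they can be decided in space polynomial in that size. □

## 5. Relationships with Other Classes

First, Theorem 13 reaches outside the deterministic context-free languages. The grammar

$$S\to aSa\mid bSb\mid aa\mid bb\mid a\mid b$$

is c-deterministic, and its language, the palindromes, is not deterministic in either direction of reading. Nor is the theorem limited to linear or unambiguous grammars. The ambiguous grammar

$$S\to SS\mid aSb\mid bSa\mid ab\mid ba$$

is c-deterministic and generates the non-linear language of nonempty strings with equally many $a$'s and $b$'s.

Next, call a grammar *two-headed* if, for each nonterminal $A$, its rules all have the forms $A\to aB$, $A\to a$, or all have the forms $A\to Ba$, $A\to a$, with at most one $B$ for each $a$. Such grammars describe deterministic automata that read from both ends of the input (cf. Ref. 6)).

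**Lemma 14** *Every two-headed grammar is c-deterministic.*

*Proof.* A rule $A\to aB$ is the only rule for $A$ that derives strings in $a\Sigma^+$. Hence $a\backslash L(A)=L(B)$. The other case is symmetric. □

A deterministic two-tape automaton for a relation $R$ gives a two-headed grammar for $\{u\#v^{\mathrm{rev}}\mid(u,v)\in R\}$. This language is regular iff $R$ is a finite union of products of regular languages. The known decidability of that property (Ref. 3), 4), 12)) is thus a special case of Theorem 13, although faster algorithms are known for it.

Two-headed grammars already show that Theorem 12 is optimal up to the polynomial. The example adapts the table lookup of Meyer and Fischer (Ref. 8)).

**Theorem 15** *For every $r\ge1$ there is a c-deterministic grammar of size $O(r^2)$ and thickness $r+2$ whose language is regular, but needs at least $2^{2^r}$ states in a DFA and $2^r$ states in an NFA.*

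*Proof.* Let $\Gamma=\{0,1,a_1,\dots,a_r\}$. Take the start symbol $A_r$ and, for $1\le i\le r$, the rules

$$A_i\to A_{i-1}0\mid B_i1,\qquad B_i\to a_iA_{i-1}\mid cB_i\quad(c\in\Gamma-\{a_i\}),$$

$$A_0\to1C,\qquad C\to\#\mid cC\quad(c\in\Gamma).$$

This grammar is two-headed. It is not self-embedding, so its language is regular.

A *table* of order $0$ is a bit $T$, with $T[\lambda]=T$. A table of order $i$ is a string $T=T'a_iT''$, where $T',T''$ have order $i-1$. We put $T[v0]=T'[v]$ and $T[v1]=T''[v]$. The letter $a_i$ does not occur in $T'$. So, by induction on $i$, for all $u\in\Gamma^*$ and $v\in\{0,1\}^i$,

$$Tu\#v\in L(A_i)\iff T[v]=1.$$

Hence the $2^{2^r}$ tables of order $r$ lead to distinct states of any DFA. The bound for NFAs follows from the subset construction. □

Finally, the two properties decided together by RT cannot be decided separately. For regularity this is the result of Ref. 2). For c-determinism, a routine reduction suffices.

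**Lemma 16** *It is undecidable whether a grammar is c-deterministic.*

*Proof.* Let $f_1,f_2:I^*\to\{0,1\}^*$ be an instance of Post's correspondence problem, with $I$ disjoint from $\{0,1\}$. Using new terminals $\#,e,c_1,c_2$, take for $j=1,2$ and $i\in I$ the rules

$$S\to B_jeC_j,\qquad C_j\to c_j,\qquad B_j\to iD_jf_j(i),\qquad D_j\to iD_jf_j(i)\mid\#.$$

Condition (D) holds for all edges entering $B_j$ or $D_j$. It holds for those entering $C_1$ and $C_2$ iff $L(B_1)\cap L(B_2)=\emptyset$, that is, iff the instance has no solution. □

## 6. Conclusion

We have shown that regularity is decidable for c-deterministic grammars, with no restriction on ambiguity or on the length of rules. When the language is regular, the recursions of the grammar act as a finite group of symmetries, whose order is at most exponential in a polynomial of the size and the thickness. In these parameters, a c-deterministic grammar saves at most one exponential over NFAs and two over DFAs, and these savings are attained.

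Two quantitative questions remain open. Since $\tau$ may be exponential in $n$, our bound for DFAs is triply exponential in terms of the size alone, whereas the lower bound is doubly exponential. We do not know whether the thickness can be removed from Theorem 12. We also make no claim that the space used by RT is optimal.
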